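# Asymptotically Optimal Request-Driven Caching in Small Cell Networks without Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the caches of overlapping base stations can coordinate through the requests they serve. Neglia, Leonardi, Ricardo and Spyropoulos proved that their policy qLRU-Δ is asymptotically optimal for Poisson requests, under two modelling approximations and a traffic-dependent tuning. We present a variant, qLRU-∇, whose guarantee needs none of these assumptions. Take any request sequence fixed in advance, with at most one request per time slot and bounded monotone gains. For all but a bounded number of insertion probabilities $q=2^{-k}$, the expected long-run gain per slot is within $\varepsilon$ of that of the best allocation in hindsight. The bound depends on neither the sequence nor the catalogue size. If the base stations share a random seed, the average regret vanishes almost surely, although slowly. Memory remains proportional to the cache size. We also show that our policy must have exceptional values of $q$, and that the theorem for qLRU-Δ is false without its exponentialization approximation.

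## I. Introduction

When cells overlap, the value of a cached copy depends on what the neighbouring base stations (BSs) store. Finding the best joint allocation is NP-hard even for known demand and the hit rate metric [2]. In practice, demand is also unknown and changes over time.

Neglia, Leonardi, Ricardo and Spyropoulos [1] proposed a light solution. In their policy qLRU-Δ, each cache is an LRU list. A requested copy moves to the front with probability proportional to its marginal gain, and new copies enter with a small probability. Their main result [1, Prop. IV.1] says that, as this probability vanishes, the stationary distribution solves the linear relaxation of the allocation problem. It rests on four assumptions:

1. the characteristic time approximation (CTA), which replaces each list by timers and enforces capacity only on average;
2. the exponentialization approximation (EA), which treats the set of BSs storing a content as a Markov chain;
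3. insertion probability $q^{\gamma_b}$ at BS $b$, where the exponents $\gamma_b$ are Lagrange multipliers of the unknown allocation problem;
4. stationary Poisson requests.

We show that a policy of the same kind is asymptotically optimal without any of the four.

### A. Related work

Early work on overlapping caches assumes known popularities [2], [3]. Chattopadhyay, Błaszczyszyn and Keeler [4] reach the optimal hit rate by Gibbs sampling. They assume Poisson requests, estimate popularities, and exchange virtual cache contents between neighbouring BSs.

Implicit coordination of LRU-type caches was analysed in [5], which introduced EA, and then in [1]. Later papers treat delay minimization [9] and unequal content sizes [10], still for stationary independent requests. CTA goes back to [6], [7], and is asymptotically exact for a single large LRU cache [8].

Online learning methods handle arbitrary requests. The policy of [11] stores coded fractions of files. Whole files are treated in [12], [13] by a central learner that accumulates request statistics over the catalogue. The distributed policy of [14] competes with a fraction $1-1/e$ of the optimum. Low-memory prediction with experts [15] also uses a central learner. These methods converge much faster than ours. To our knowledge, however, no published policy attains the exact optimum for arbitrary sequences with the local information and the memory of an LRU-type cache.

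We borrow three ideas. A bounded sequence looks locally stationary at most time scales: this is the local repetition lemma of Feige, Koren and Tennenholtz [16], and related arguments appear in [17], [18]. Marginal gains taken along an ordering form the gradient of the Lovász extension [19]. Finally, partial balance lets a product form survive truncation by capacity constraints [20].

### B. Paper contribution

After the model (Sect. II), we present qLRU-∇ (Sect. III). It differs from qLRU-Δ mainly in two rules. A copy's marginal gain is computed with respect to *fresher* copies only, and a copy cannot be evicted until it has gone unrenewed for a fixed time.

Sect. IV proves our main result, Theorem IV.1, for the actual finite system with $B$ caches of capacity $C$. For an integer parameter $\theta\ge 2BC$, let

$$\varepsilon_\theta=\frac{BC\ln(1+B\theta)+2}{\theta}. \tag{1}$$

Consider any sequence fixed in advance, with at most one request per slot and monotone gains in $[0,1]$. For all but $e^{O(B\theta)}$ values $q=2^{-k}$, the expected regret over $N$ slots is at most $\varepsilon_\theta N+e^{O(B\theta)}/q$. The benchmark is the exact integer optimum, and it may change over time at an additive cost per change. Gains need not be submodular, contents may have different integer sizes, and the catalogue may be infinite. Randomizing $q$ removes the exceptions.

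Sect. V specializes the policy and gives two negative results. With CTA alone, the theorem of [1] fails in a network of six BSs, so EA cannot simply be deleted from it. For qLRU-∇, the number of exceptional values of $q$ can indeed be exponential in $\theta$.

## II. Network model

There are $B$ BSs, indexed by $[B]=\{1,\dots,B\}$, each with a cache of integer capacity $C$. The catalogue is finite or countable, and content $f$ has size $s_f\in\{1,\dots,C\}$.

A *copy* is a pair $i=(f,b)$. An *allocation* is a set $x$ of copies, and $x_f=\{b:(f,b)\in x\}$. Let $\mathcal X$ be the set of allocations that respect every capacity. It is closed under removal of copies, and its members have at most $M=BC$ copies.

A *request* is a triple $(f,I,g)$. Here $f$ is the content, $I\subseteq[B]$ is the set of BSs in range of the user, and $g(S)\in[0,1]$ is the gain when the BSs in $S$ store $f$. We assume that $g$ is nondecreasing, $g(\emptyset)=0$ and $g(S)=g(S\cap I)$. If the gain is random, $g$ is its expectation. For $b\notin S$ we write

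$$\Delta^{(b)}g(S)=g(S\cup\{b\})-g(S).$$

We consider two traffic models.

**Poisson traffic.** Independent, identically distributed requests over a finite catalogue arrive as a Poisson process of rate at most one. Up to a choice of units, this covers both settings of [1]. Let $G(x)$ be the expected gain per time unit of allocation $x$, and let $G^*=\max_{x\in\mathcal X}G(x)$. No online policy that respects the capacities can exceed $G^*$. The relaxation in [1] can have a larger value, because CTA allows capacity violations.

**Arbitrary traffic.** Each slot $[n,n+1)$, $n\ge0$, contains at most one request $(f_n,I_n,g_n)$. An empty slot is represented by $I_n=\emptyset$. The sequence is fixed in advance and otherwise unrestricted. We denote by $\Gamma_N$ the gain of the policy in the first $N$ slots. The benchmark is

$$\mathrm{OPT}_N(\sigma)=\max\sum_{n<N}g_n\big(x(n)_{f_n}\big),$$

where the maximum is over sequences $x(0),\dots,x(N-1)\in\mathcal X$ that change at most $\sigma$ times. Thus $\mathrm{OPT}_N(0)$ is the gain of the best static allocation in hindsight.

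## III. qLRU-∇

All BSs use the same parameters: an integer $\theta\ge2M$ and a probability $q\in(0,1/B]$. Let $T=\theta/q$.

Each cache is an ordered list. Copy $(f,b)$ has a timer $r_f^{(b)}$, which is set to $T$ whenever the copy is put at the front and then counts down to zero. The copy is *live* if its timer is positive. Absent copies have timer zero, and initially all timers are smaller than $T$.

A request $(f,I,g)$ is handled as follows.

1. The BSs in $I$ tell the user whether they store $f$, and report their timers. The request is served using all stored copies, live or not.
2. The user selects at most one BS, each $b\in I$ with probability $q$.
3. If the selected BS $b$ has a live copy, it moves it to the front with probability
$$\Delta^{(b)}g(S),\qquad S=\{c\in I:\ r_f^{(c)}>r_f^{(b)}\}. \tag{2}$$
4. If $b$ has no live copy, it checks whether $f$ fits in the cache together with its live copies. If so, it puts $f$ at the front, fetching it and evicting from the rear as needed. Otherwise it does nothing.

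Each list is sorted by timer, so step 4 never evicts a live copy. With a pointer to its last live copy and a counter of the live volume, a BS needs $O(C)$ records and amortized $O(1)$ list and lookup operations per request. The user can evaluate (2) and piggyback the outcome. BSs do not communicate directly.

Let $X(t)\in\mathcal X$ be the set of live copies. The timers evolve independently of which expired copies are still stored. By monotonicity, a request gains at least what the live copies provide, so it suffices to analyse $X$.

## IV. Optimality of qLRU-∇

**Theorem IV.1 [loose statement].** *For large $\theta$, qLRU-∇ is near-optimal under Poisson traffic for every $q$. Under arbitrary traffic, as defined in Sect. II, it is near-optimal in the long run for all but a bounded number of values $q=2^{-k}$.*

The proof has two parts. First, the marginal gains in (2) telescope, so the oldest copies of a content are renewed at a total rate proportional to the gain lost by removing all of them. This leads to an exact product form under Poisson traffic.

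Second, the policy reacts only to a sparse random sample of the requests. The sample is nearly Poisson unless the request frequencies vary at time scales close to $1/q$. A bounded sequence can vary appreciably at only a bounded number of scales.

### A. Marks

We first separate the randomness of the policy from its state. Let $\mathcal A$ be the set of symbols $(b,+)$ and $(b,S)$, with $b\in[B]$ and $S\subseteq[B]\setminus\{b\}$. Its size is $A\le B2^B$. A *mark* is a content together with a symbol, and acts as follows.

- The mark $(f,b,+)$ is *effective* if $(f,b)$ is not live and $X\cup\{(f,b)\}\in\mathcal X$.
- The mark $(f,b,S)$ is effective if $(f,b)$ is live and $S=\{c\in[B]:r_f^{(c)}>r_f^{(b)}\}$.

An effective mark sets the timer of $(f,b)$ to $T$. Other marks do nothing.

To a request $(f,I,g)$ we associate the vector $\mu$, indexed by marks, with

$$\mu(f,b,+)=\mathbb 1(b\in I),\qquad \mu(f,b,S)=\Delta^{(b)}g(S),$$

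and zero for other contents. In any state, each copy has at most one effective mark $z$, and the policy sets that copy's timer with probability $q\mu(z)$. Hence, if $qA\le1$, the timers have the same law as if each request independently produced at most one mark, equal to $z$ with probability $q\mu(z)$.

Define the linear function of $\mu$

$$G_\mu(x)=\sum_{(f,b)\in x}\mu\big(f,b,\,x_f\cap[b-1]\big). \tag{3}$$

For the vector of a single request, this sum telescopes to $g(x_f)$.

Call $\mu$ *admissible* if it is the expected vector of a random request over a finite catalogue, multiplied by a rate at most one. Write $G=G_\mu$ and $\lambda_i=\mu(i,+)$. By linearity, $0\le G\le1$, $\|\mu\|_1\le A$, and for $i=(f,b)\notin x$,

$$G(x\cup\{i\})-G(x)=\mu(f,b,x_f)\in[0,\lambda_i],\qquad \sum_i\lambda_i\le B. \tag{4}$$

### B. Stationary distribution under Poisson traffic

In this subsection we measure time in units of $1/q$, so timers lie in $[0,\theta]$. The *Poisson system* driven by an admissible $\mu$ is the timer process in which marks arrive as a Poisson process of intensity $\mu$. It describes the policy under Poisson traffic exactly, for every $q\le 1/B$, because the transition rates coincide.

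For a timer vector $r$, let

$$\Psi(r)=\int_0^\theta G(\{i:r_i>u\})\,du.$$

This is the Lovász extension of $G$.

**Lemma IV.2.** *The Poisson system has the stationary distribution $\pi$ whose density, on the states with live set $x\in\mathcal X$, is*

$$\frac1Z\Big(\prod_{i\in x}\lambda_i\Big)e^{\Psi(r)},\qquad r\in(0,\theta]^x, \tag{5}$$

*where $Z$ is a normalizing constant. From any initial state, the law at time $t$ is within total variation distance $(1-e^{-B\theta})^{\lfloor t/\theta\rfloor}$ of $\pi$.*

The proof is in Appendix A. The next bound involves neither the catalogue size nor the smallest request rate.

**Lemma IV.3.** *With $G^*=\max_{\mathcal X}G$,*

$$\mathbb E_\pi\, e^{\theta(G^*-G(X))}\le(1+B\theta)^M.$$

*Consequently, $\mathbb E_\pi G(X)\ge G^*-M\ln(1+B\theta)/\theta$.*

*Proof.* If the live set is $x$, then $\Psi(r)\le\theta G(x)$. Therefore, by (4),

$$Z\,\mathbb E_\pi e^{-\theta G(X)}\le\sum_{x\in\mathcal X}\prod_{i\in x}\theta\lambda_i\le\sum_{n=0}^M(B\theta)^n\le(1+B\theta)^M.$$

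It remains to show that $Z\ge e^{\theta G^*}$. Let $x^*$ be optimal. All its subsets are feasible. If the live set is contained in $x^*$, then (4) gives

$$\Psi(r)\ge\theta G^*-\sum_{i\in x^*}\lambda_i(\theta-r_i).$$

Integrating over these states,

$$Z\ge e^{\theta G^*}\prod_{i\in x^*}\Big(e^{-\lambda_i\theta}+\int_0^\theta\lambda_ie^{-\lambda_i(\theta-u)}du\Big)=e^{\theta G^*}.$$

The last assertion follows from Jensen's inequality. ∎

### C. Regular time scales

We now turn to arbitrary traffic. Let $m=2^j$ be the smallest power of two with $m\ge\theta^2e^{B\theta}$, and let $h=m^{-5}$. Since $\theta\ge2M\ge2$,

$$m\ge32,\qquad m\ge6\theta,\qquad A,M,C\le m/4. \tag{6}$$

Take $q=2^{-k}$ with $k\ge5j$, so that $q\le h$ and $qA\le1$. Divide time into consecutive *windows* of $L=m/q$ slots, and each window into *blocks* of $\ell=h/q$ slots. Both lengths are powers of two, and $T$ is a multiple of $\ell$.

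Let $\mu_n$ be the vector of the request in slot $n$. Its aggregate by content size is

$$\nu_n(s,a)=\sum_{f:\,s_f=s}\mu_n(f,a).$$

Put $v_n=(\mu_n,\nu_n)$ for $n<N$, and $v_n=0$ for $n\ge N$. Then $\|v_n\|_2^2\le2A$. A subscript $J$ denotes the average over an interval $J$ of slots. With $W(J)$ the window containing block $J$, define

$$D_k=\sum_{\text{blocks }J}\ell\,\|v_J-v_{W(J)}\|_2^2.$$

Call $k\ge0$ *regular* if $k\ge5j$ and $D_k\le Nm^{-10}$. The next lemma is a vector form of the local repetition lemma [16].

**Lemma IV.4.** *At most $m^{12}$ integers $k\ge0$ are not regular.*

*Proof.* Let $\mathcal E_\kappa=\sum_J2^\kappa\|v_J\|_2^2$, where the sum is over the dyadic intervals of length $2^\kappa$. By convexity, $0\le\mathcal E_\kappa\le\mathcal E_0\le2AN$. Expanding the squares gives

$$D_k=\mathcal E_{k-5j}-\mathcal E_{k+j}. \tag{7}$$

Hence $\sum_{k\ge5j}D_k\le\mathcal E_0+\dots+\mathcal E_{6j-1}\le12jAN$. The number of irregular $k$ is thus at most

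$$5j+12jAm^{10}\le4jm^{11}\le m^{12}.\qquad ∎$$

### D. Gain over one window

For a window $W\subseteq[0,N)$, let $d_W$ be the average of $\|v_J-v_W\|_2$ over its blocks.

**Lemma IV.5.** *Let $k\ge5j$. Whatever the state at the start of $W$, the expected gain per slot during $W$ is at least*

$$\max_{x\in\mathcal X}G_{\mu_W}(x)-\frac{M\ln(1+B\theta)+1}{\theta}-\frac2m-4m^4d_W.$$

The proof, in Appendix B, couples the actual system with the Poisson system driven by $\mu_W$. Rare contents are matched only by size, which keeps the catalogue size out of the bound.

### E. Optimality proof

We can now give the precise statement.

**Theorem IV.1.** *Let $\theta\ge2BC$ be an integer, let $\varepsilon_\theta$ be given by (1), and let $m=2^j$ be the smallest power of two with $m\ge\theta^2e^{B\theta}$.*

*(a) Under Poisson traffic, for every $q\le1/B$, the stationary gain rate of qLRU-∇ is at least $G^*-\varepsilon_\theta$. For fixed traffic, the stationary probability that $X$ is an optimal allocation tends to one as $\theta\to\infty$.*

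*(b) Under arbitrary traffic, for every sequence and horizon $N$, all but at most $m^{12}$ integers $k\ge0$ have the following property. With $q=2^{-k}$, for every initial state and every $\sigma\ge0$,*

$$\mathbb E\,\Gamma_N\ \ge\ \mathrm{OPT}_N(\sigma)-\varepsilon_\theta N-(\sigma+1)\frac mq.$$

*(c) Let $q=2^{-k}$, where the common value $k$ is drawn uniformly from $\{5j,\dots,5j+\theta m^{12}-1\}$. Put $L_\theta=m^62^{\theta m^{12}}$. Under arbitrary traffic, for every sequence, $N$ and $\sigma$,*

$$\mathbb E\,\Gamma_N\ \ge\ \mathrm{OPT}_N(\sigma)-\Big(\varepsilon_\theta+\frac1\theta\Big)N-(\sigma+1)L_\theta.$$

*Proof.* (a) The first claim follows from Lemma IV.3. By the same lemma and Markov's inequality,

$$\pi\big(G(X)\le G^*-\delta\big)\le(1+B\theta)^Me^{-\theta\delta}.$$

The second claim follows because $\mathcal X$ is finite.

(b) Let $k\ge5j$, and fix a sequence of allocations attaining $\mathrm{OPT}_N(\sigma)$. Discard the windows in which it changes, and the last window if it is incomplete. This removes at most $(\sigma+1)L$ of its gain. In every remaining window, its gain is at most $L\max_xG_{\mu_W}(x)$.

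By the Cauchy–Schwarz inequality, $\sum_WLd_W\le\sqrt{ND_k}$. Summing Lemma IV.5 over the remaining windows gives

$$\mathbb E\,\Gamma_N\ge\mathrm{OPT}_N(\sigma)-\Big(\varepsilon_\theta-\frac1\theta+\frac2m\Big)N-4m^4\sqrt{ND_k}-(\sigma+1)L. \tag{8}$$

For regular $k$ we have $4m^4\sqrt{ND_k}\le4N/m$, and $6/m\le1/\theta$ by (6). Lemma IV.4 completes the proof.

(c) The drawn value is irregular with probability at most $1/\theta$, and then the loss is at most $N$. Otherwise (b) applies, with $m/q\le L_\theta$. ∎

Letting $\theta$ grow gives a policy with no parameters. Divide time into epochs, the $w$-th having $w$ slots. At the start of epoch $w$, set all timers to zero. Take the largest $\theta_w\ge2M$ with $\theta_wL_{\theta_w}\le w$, or $\theta_w=2M$ if there is none, and draw a new $k$ as in (c). The BSs need only a common seed and slot count.

**Corollary 1.** *Under arbitrary traffic, for every sequence, this policy satisfies almost surely*

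$$\Gamma_N\ge\mathrm{OPT}_N(0)-O\Big(N\,\frac{\ln\ln\ln N}{\ln\ln N}\Big)\qquad(N\to\infty),$$

*where the implied constant depends only on $B$ and $C$.*

*Proof.* Since $\ln\ln(\theta L_\theta)=\Theta(\theta)$, we have $\theta_w=\Theta(\ln\ln w)$. For large $w$, part (c) shows that the expected gain of epoch $w$, given the past, is at least the best static gain in that epoch minus $w(\varepsilon_{\theta_w}+2/\theta_w)$.

The gain of epoch $w$ lies in $[0,w]$. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the total gain of the first $n$ epochs is eventually within $O(n^{3/2}\sqrt{\ln n})$ of the sum of these conditional expectations. Finally, $N=\Theta(n^2)$, and an unfinished epoch costs at most $n+1$. ∎

For stationary requests, however correlated, no randomization of $q$ is needed.

**Corollary 2.** *Let $(f_n,I_n,g_n)_{n\ge0}$ be a stationary random sequence, independent of the policy's coins. For every $\theta$ and all sufficiently small $q=2^{-k}$,*

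$$\liminf_{N\to\infty}\frac{\mathbb E\,\Gamma_N}{N}\ge\sup_{x\in\mathcal X}\mathbb E\,g_0(x_{f_0})-\varepsilon_\theta.$$

*Proof.* It suffices to consider $N$ divisible by $L$. Let $a_\kappa$ be the expected squared norm of the average of $(\mu_n,\nu_n)$ over $2^\kappa$ consecutive slots. By (7) and stationarity, $\mathbb ED_k=N(a_{k-5j}-a_{k+j})$. The sequence $a_\kappa$ is nonnegative and nonincreasing, so $\mathbb ED_k\le Nm^{-10}$ for all large $k$. Take expectations in (8) with $\sigma=0$, and apply Jensen's inequality. ∎

## V. Case studies

### A. Hit rate maximization

Here $g(S)=\mathbb 1(S\cap I\ne\emptyset)$. By (2), a selected BS renews its copy exactly when no BS in range has a fresher one. Under qLRU-Δ, by contrast, a copy is renewed only when it is the sole copy in range.

### B. Delay minimization with CoMP

Let $d(S)\in[0,d_{\max}]$ be the expected delay when the BSs in $S\cap I$ store the content and transmit it jointly, using coordinated multipoint (CoMP) techniques. If $d$ is nonincreasing, we take $g(S)=(d(\emptyset)-d(S))/d_{\max}$. A selected BS then renews its copy with probability proportional to the delay it saves when it joins the fresher copies. Theorem IV.1 allows $d$ to differ from one request to the next, so it covers user mobility and changing channels.

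### C. Two negative results

The theorem of [1] needs CTA for a simple reason. Take one cache with room for one content, and insertion probability $q$. For every $q$, it stores each content with probability proportional to its request rate, which is not optimal in general.

The need for EA is less apparent. Under qLRU-Δ, copies that duplicate one another all stop being renewed, and can expire together. EA excludes this. Simultaneous moves are known to have a similar effect on logit dynamics [21].

We use the version of qLRU-Δ in which each BS in range that lacks the content inserts it independently with probability $q$. The theorem of [1] covers this version (see [1, Sect. III]).

**Proposition V.1.** *There is a network of six BSs, with Poisson requests and the hit rate metric, for which this version of qLRU-Δ has the following properties under CTA alone.*

1. *The CTA equations have a solution, and every solution has characteristic times $\ln(1/q)+O(1)$. Thus the common probability $q$ is the tuning prescribed in [1].*
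2. *The stationary hit rate is at most $45+o(1)$ as $q\to0$, while the allocation problem and its relaxation both have value $46$.*

The proof is in Appendix C. Our second example shows that the exceptional set in Theorem IV.1(b) cannot be removed.

**Proposition V.2.** *Let $B=C=1$, with two contents and the hit rate metric. Let $\mathcal K$ be a nonempty set of at most $e^{\theta/8}/400$ integers $k\ge3$. There is a periodic request sequence such that, for every $k\in\mathcal K$ and every multiple $N$ of the period, qLRU-∇ with $q=2^{-k}$ satisfies*

$$\mathbb E\,\Gamma_N\le0.325N,\qquad\text{whereas}\quad\mathrm{OPT}_N(0)\ge0.65N.$$

*Proof.* Let $R=10|\mathcal K|$ and $T_k=\theta2^k$. For each $k\in\mathcal K$, divide time into *$k$-cycles* of $2RT_k$ slots. Every fourth slot requests content 2. The other slots request content 1, except that they are empty during the first $2T_k$ slots of every $k$-cycle, for every $k\in\mathcal K$. Storing content 1 gains at least $3/4-|\mathcal K|/R=0.65$ per slot.

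Fix $k\in\mathcal K$ and split a $k$-cycle into $4R$ intervals of $T_k/2$ slots. With probability at least

$$1-4R(1-q)^{T_k/8}\ge1-4Re^{-\theta/8}\ge0.9,$$

each interval contains a request for content 2 at which the BS is selected.

On this event, content 1 has expired by time $T_k$ of the cycle. Content 2 is live by time $3T_k/2$ and stays live until the cycle ends. So content 1 has no hit in the cycle. The expected gain per slot is at most $1/4+0.1\cdot3/4=0.325$. ∎

## VI. Discussion and conclusions

A list-based cache that sees only local marginal gains can match the best joint allocation asymptotically, with no statistical model of the requests. The guarantee holds for the actual system, with hard capacities and an explicit error term.

The result has limits. It concerns a modified policy, and requests must not react to the contents of the caches. The worst-case horizon in Theorem IV.1(c) is doubly exponential in $\theta$, so it does not suggest practical parameter values, and we report no experiments. Proposition V.2 shows that an exponential number of exceptional scales is inherent to qLRU-∇. We do not know whether another policy with the same memory and information achieves regret $O(N^{1-c})$ for some $c>0$.

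## Appendix A. Proof of Lemma IV.2

Only finitely many copies are involved. Write $\lambda^x=\prod_{i\in x}\lambda_i$ and $p_x(r)=\lambda^xe^{\Psi(r)}$. Ties between positive timers have measure zero, and we ignore them.

By (4), a live copy $i$ is renewed at rate

$$\rho_i(r)=G(\{i':r_{i'}>r_i\}\cup\{i\})-G(\{i':r_{i'}>r_i\}).$$

This rate depends only on the order of the timers, which the countdown preserves. The function $\Psi$ is Lipschitz, and for live set $x$,

$$\frac{\partial\Psi}{\partial r_i}=\rho_i(r),\qquad\sum_{i\in x}\rho_i(r)=G(x),\qquad\Psi(r+t)=\Psi(r)+tG(x). \tag{9}$$

Here $r+t$ adds $t$ to every live timer, and the last identity holds as long as no timer exceeds $\theta$. The total insertion rate is

$$\Lambda_x=\sum_{i\notin x:\ x\cup\{i\}\in\mathcal X}\lambda_i.$$

Start from the measure with density $p$, and run the system for a short time $t$. We bound the resulting density at $(x,r)$ from below by counting some disjoint histories. All error terms are uniform in $r$.

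*Case 1: all timers in $r$ are at most $\theta-t$.* The system may start from $(x,r+t)$, with no timer being set. By (9), this contributes

$$p_x(r)\,e^{tG(x)}e^{-t(G(x)+\Lambda_x)}=p_x(r)(1-t\Lambda_x)+O(t^2).$$

It may also start with one additional copy $i$, where $x\cup\{i\}\in\mathcal X$, whose timer lies in $(0,t]$ and runs out. This contributes $t\lambda_ip_x(r)+O(t^2)$. Summing over $i$, the density is at least $p_x(r)-O(t^2)$.

*Case 2: exactly one timer $r_i$ exceeds $\theta-t$.* These states have measure $O(t)$. The timer of $i$ was set at time $t-(\theta-r_i)$. Write $r_{-i}$ for the other timers. An insertion contributes

$$\lambda_i\,p_{x\setminus\{i\}}(r_{-i})+O(t)=\lambda^xe^{\Psi(0,r_{-i})}+O(t).$$

By (9), a renewal contributes

$$\lambda^x\int_0^\theta\rho_i(u,r_{-i})e^{\Psi(u,r_{-i})}du+O(t)=\lambda^x\big(e^{\Psi(\theta,r_{-i})}-e^{\Psi(0,r_{-i})}\big)+O(t).$$

The density is therefore at least $p_x(r)-O(t)$.

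The remaining states have measure $O(t^2)$. Let $P_t$ be the transition kernel. Since $\pi P_t$ and $\pi$ have the same mass, these lower bounds give $\|\pi P_t-\pi\|_{\rm TV}=O(t^2)$. Markov kernels contract total variation, so for any fixed $t$,

$$\|\pi P_t-\pi\|_{\rm TV}\le n\,\|\pi P_{t/n}-\pi\|_{\rm TV}\to0\qquad(n\to\infty).$$

Thus $\pi$ is stationary.

By (4), timers are set at total rate at most $B$. From any state, with probability at least $e^{-B\theta}$, none is set for a time $\theta$, after which all timers are zero. This is a Doeblin condition for $P_\theta$, and it gives the convergence bound. ∎

## Appendix B. Proof of Lemma IV.5

Measure time in units of $1/q$. The window has length $m$ and consists of $m/h$ blocks of length $h$. The initial timers are smaller than $\theta$. Let $X'$ be the live set of the Poisson system driven by $\mu_W$ and started from the same state. Put $G=G_{\mu_W}$.

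**Step 1: labels.** Call a content *heavy* if it has at least $hL$ requests in $W$, and *light* otherwise. There are at most $1/h$ heavy contents, and $\mu_W(f,a)\le h$ for light $f$.

The *label* of a mark $(f,a)$ is the mark itself if $f$ is heavy, and the pair $(s_f,a)$ if $f$ is light. Let $\tilde\mu$ be the vector $\mu$ aggregated by label, and let $\delta_J=\|\tilde\mu_J-\tilde\mu_W\|_1$.

Each light coordinate of $\tilde\mu$ is a coordinate of $\nu$ minus the corresponding heavy coordinates of $\mu$. There are at most $A/h$ heavy coordinates, and $\nu$ has $AC$ coordinates. By the Cauchy–Schwarz inequality and (6),

$$\delta_J\le2\sqrt{A(1/h+C)}\,\|v_J-v_W\|_2\le2m^3\|v_J-v_W\|_2.$$

The average $\delta$ of $\delta_J$ over the blocks is therefore at most $2m^3d_W$.

**Step 2: coupling.** We follow Le Cam [22]. A request produces a mark with probability at most $qA$. Its vector of label counts is thus within total variation distance $(qA)^2$ of a vector of independent Poisson variables with the same means. Over a block these errors sum to at most $\ell q^2A^2\le h^2A^2$, and the resulting means are $h\tilde\mu_J$. Replacing the means by $h\tilde\mu_W$ costs at most $h\delta_J$.

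Blocks are independent. We can therefore couple the two systems so that they have the same label counts in every block, except on an event $F_1$ with

$$\Pr(F_1)\le mhA^2+m\delta.$$

Call a block *marked* if the Poisson system has a mark in it. Call it *critical* if an initial timer would run out in it, or if it is the translate by $\theta$ of a marked block. Let $F_2$ be the event that some block has two marks, or is both marked and critical. A block has at most $Ah$ marks on average, so

$$\Pr(F_2)\le\frac mh\cdot\frac32(Ah)^2+MAh.$$

Let $F_3$ be the event that, in either system, some light content receives two marks, or has an initial live copy and receives a mark. In both systems, a light content $f$ receives on average $\omega_f\le mAh$ marks, and $\sum_f\omega_f\le mA$. It receives two or more with probability at most $\omega_f^2/2$. Hence

$$\Pr(F_3)\le m^2A^2h+2MmAh.$$

By (6), the union $F=F_1\cup F_2\cup F_3$ satisfies $\Pr(F)\le m\delta+m^4h=m\delta+1/m$.

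**Step 3: the systems agree outside $F$.** Outside $F$, the marks of the two systems are paired, with one pair in each marked block. We claim that paired marks are both effective or both ineffective.

Suppose this holds before a given marked block. Every timer is then either initial or was last set by one of two paired marks. An initial timer runs out at the same instant in both systems. Timers set by paired marks run out in the same critical block. The current block is not critical, so no timer runs out in it.

It follows that, just before the current marks, each cache has the same live volume in both systems, and each heavy content has the same live copies. Their timers are also in the same order, because distinct marks lie in distinct blocks and initial timers lie below all timers set later.

A mark for a heavy content therefore has the same effect in both systems. A mark for a light content finds no live copy of that content, since $F_3$ does not occur. It is effective exactly when its symbol is $(b,+)$ and its size fits beside the live copies at $b$. This condition is the same in both systems, which proves the claim.

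**Step 4: gains.** Call a block *quiet* if it is neither marked nor critical. Outside $F$, throughout a quiet block $J$, the sets $X$ and $X'$ are constant and have the same heavy part $y$. By (3), the actual gain per slot in $J$ is at least

$$G_{\mu_J}(y)\ge G(y)-\delta_J\ge G(X')-Mh-\delta_J.$$

The expected number of blocks that are not quiet is at most $2mA+M$, out of $m/h$. Since $0\le G\le1$, the expected gain per slot in $W$ is at least

$$\frac1m\int_0^m\mathbb E\,G(X'(t))\,dt-\Pr(F)-(2A+2M)h-\delta.$$

The distance bound in Lemma IV.2 has integral $\theta e^{B\theta}\le m/\theta$ over $[0,\infty)$. Together with Lemma IV.3, this shows that the first term is at least

$$\max_{\mathcal X}G-\frac{M\ln(1+B\theta)+1}{\theta}.$$

The other terms sum to at most $2/m+(m+1)\delta\le2/m+4m^4d_W$. ∎

## Appendix C. Proof of Proposition V.1

**The network.** Let $\mathcal P=\{1,2,3\}$, $\mathcal Q=\{4,5,6\}$ and $C=2$, with unit sizes. Content 0 is requested at rate 4 by each of nine users, one for each set consisting of two BSs of $\mathcal P$ and one of $\mathcal Q$. We name these users by their sets. Each BS also has three private contents, each requested at rate 1 by a user that only this BS covers.

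Under CTA, a copy at $b$ expires a time $T_b$ after its last insertion or renewal. A request renews it exactly when it is the only copy the user sees. The times $T_b$ must make the expected occupancy of every cache equal to 2.

**Characteristic times.** A private content at $b$ is absent for periods of mean $1/q$ and present for periods of mean $e^{T_b}-1$. The capacity equation forces its occupancy into $[1/3,2/3]$, that is,

$$q(e^{T_b}-1)\in[1/2,2]. \tag{10}$$

So $T_b=\ln(1/q)+O(1)$. With $T_-=\min_bT_b$ and $T_+=\max_bT_b$, we also have $T_+-T_-<2$.

The stationary law is unique and continuous in $(T_b)$, because a long enough interval without requests empties the system. Solving each capacity equation for the private occupancy, given that of content 0, defines a continuous map of the box (10) into itself. Brouwer's theorem provides a solution.

**The objective.** Let $G_0(S)$ be the hit rate of content 0 when it is stored on $S$. Private contents fill the remaining space. The total hit rate is thus $12+\mathbb E[G_0(X_0)-|X_0|]$, both under CTA and in the relaxation.

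We have $G_0(S)=36$ if $|S\cap\mathcal P|\ge2$ or $\mathcal Q\subseteq S$, and $G_0(S)\le32$ otherwise. Hence $G_0(S)-|S|$ equals 34 on the family $\mathcal O$ of two-element subsets of $\mathcal P$, and is at most 33 elsewhere. Both optima equal 46. It remains to prove that the stationary probability of $X_0\in\mathcal O$ tends to zero.

**Escape from $\mathcal O$.** At each request for content 0, toss all three insertion coins, whether or not they are needed. Call a success at $b$ an *admission* at $b$, and call a request without admissions *plain*. Each user's plain requests form a Poisson process of rate $4(1-q)^3$, independent of the admissions.

Start at time 0 with $X_0=\{1,2\}$ and arbitrary timers. The other sets in $\mathcal O$ are symmetric. Put $H=7/q+q^{-3/2}$, and consider the following events.

- $E_1$: in $[0,7/q]$ there is exactly one admission at each BS $b$, at a time $t_b\in[b/q,(b+\frac12)/q]$.
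- $E_2$: users $\{1,3,4\}$ and $\{2,3,4\}$ each make a plain request in $[t_3-1,t_3)$, and there is no plain request in $[t_3+T_--1,\,t_3+T_+]$.
- $E_3$: each of the nine users makes a plain request in every open subinterval of $[0,H]$ of length $T_-$.
- $E_4$: in $[7/q,H]$, any two admissions at BSs of $\mathcal P$ are more than $2T_+$ apart.

Admissions occur at rate $\Theta(q)$ at each BS, and $E_2$ concerns intervals of bounded length. So $\Pr(E_1\cap E_2)$ is bounded away from zero as $q\to0$.

Splitting time into intervals of length $T_-/2$ shows that $E_3$ fails with probability

$$O\big(q^{-3/2}e^{-2(1-q)^3T_-}\big)=O(q^{1/2}).$$

The event $E_4$ fails with probability $O(q^{1/2}T_+)$. Hence, for small $q$, all four events hold with probability at least a constant $c_0>0$. Assume that they do.

By $E_3$, a copy cannot expire at a time $t\in[T_+,H]$ if some user saw no other copy during $(t-T_-,t)$. Copies 1 and 2 are therefore present from $t_2$ to $t_3$. At $t_3$ we have $X_0=\mathcal P$, and by $E_2$ all three timers were set in $[t_3-1,t_3]$.

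While all three copies are present, every user sees two of them, so none is renewed. None expires before $t_3+T_--1$, and there is no request from then until $t_3+T_+$. Thus all three expire.

Copies 4, 5 and 6 are inserted next. Each is the only copy its users see, so $X_0=\mathcal Q$ at time $7/q$.

As long as $\mathcal Q\subseteq X_0$, copies in $\mathcal P$ are never renewed, and each lasts at most $T_+$. Suppose that $b\in\mathcal Q$ is the first copy in $\mathcal Q$ to expire, at a time $t\le H$. By $E_4$, at most one BS of $\mathcal P$ held a copy during $(t-T_-,t)$. The user covered by $b$ and the other two BSs of $\mathcal P$ then saw only copy $b$, a contradiction. So $\mathcal Q\subseteq X_0$ throughout $[7/q,H]$.

**Conclusion.** Begin a trial whenever $X_0\in\mathcal O$ and no trial is running. A trial lasts $7/q$, and then continues while $\mathcal Q\subseteq X_0$, for at most a further $q^{-3/2}$. All time spent in $\mathcal O$ lies within trials, and each trial spends at most $7/q$ there. Given the past, the expected length of a trial is at least $c_0q^{-3/2}$. The stationary probability of $\mathcal O$ is therefore at most $7q^{1/2}/c_0$, and the hit rate is at most $45+o(1)$. ∎
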